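# Vector-Valued Property Estimation: Where the Logarithmic Saving Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Every real-valued additive Lipschitz property of a $k$-symbol distribution can be estimated with a factor of $\log k$ fewer samples than the distribution itself. Yet the distribution is also an additive Lipschitz property, with values in $\ell_1$. We ask for which value spaces the saving survives, and show that Rademacher averages give the answer. We obtain:

1. a dichotomy: the sample complexity is $\Theta(k/(\varepsilon^2\log k))$ in every Banach space of nontrivial type, and $\Theta(k/\varepsilon^2)$ in every other;
2. tight rates in spaces that grow with $k$, such as $\Theta(k/(\varepsilon^2\log(e+k/\log M)))$ samples for estimating $M$ properties at once;
3. a criterion for individual properties: $o(k)$ samples suffice at every fixed accuracy exactly when the range has metric entropy $o(k)$ at every fixed scale;
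4. lower and upper bounds for all spaces, alphabet sizes, and sample sizes that agree up to a factor of $\log\log k$, with examples attaining each.

## 1 Introduction

Write $\Delta_k$ for the set of probability vectors $p=(p_1,\ldots,p_k)$, where $k\ge2$, and $X^n$ for $n$ independent draws from an unknown $p\in\Delta_k$. An *additive property* is a map
$$f(p)=\sum_{i\in[k]}f_i(p_i).$$
It is *symmetric* if the $f_i$ coincide, and *$L$-Lipschitz* if each $f_i$ is.

Hao and Orlitsky [1] proved that every real-valued $1$-Lipschitz property, symmetric or not, can be estimated to accuracy $\varepsilon$ from $O(k/(\varepsilon^2\log k))$ samples. Once symmetry is dropped, however, the identity map $p\mapsto\sum_ip_ie_i\in\ell_1$ is additive and $1$-Lipschitz too, and estimating it takes $\Theta(k/\varepsilon^2)$ samples. The two problems differ only in the space where $f$ takes its values.

Many tasks lie between them. To audit a model $p^0$, one may want the discrepancy $\sum_{i\in A}|p_i-p^0_i|$ on every subpopulation $A$ in a large class. One may also want a kernel embedding of the residuals $|p_i-p^0_i|$, or a matrix that depends additively on $p$. This leads to our question:

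> *For which spaces of values, and by how much, is estimating a Lipschitz property easier than learning the distribution?*

### 1.1 Problem formulation and prior results

**Vector-valued properties** Let $\mathcal Y$ be a real Banach space, and let $V\neq\{0\}$ be a bounded, symmetric, convex subset, called the *slope set*. An additive property with $f_i:[0,1]\to\mathcal Y$ is *$V$-Lipschitz* if
$$f_i(x)-f_i(y)\in|x-y|\,V\qquad\text{for all }i,x,y.$$
When $V$ is the unit ball, this means $1$-Lipschitz. Unless stated otherwise, we extend each $f_i$ to $\mathbb R$ by constants.

**Min-max risk** We measure error in expected norm, and define
$$R_n(f):=\inf_{\hat f}\sup_{p\in\Delta_k}\mathbb E\|\hat f(X^n)-f(p)\|,\qquad R_n(V,k):=\sup_{f\ V\text{-Lipschitz}}R_n(f).$$
The estimator may depend on $f$. For the unit ball we write $R_n(\mathcal Y,k)$. The *sample complexity* $C_f(\varepsilon)$ is the least $n\ge1$ with $R_n(f)\le\varepsilon$. Logarithms are natural, and $\lesssim$ and $\asymp$ hide absolute constants unless subscripted.

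Table 1 lists the cases that were understood. In its second row, $\|f(p)-f(p')\|$ is the $\ell_1$ distance between the sorted vectors, and $c>0$ is fixed.

**Table 1: Known sample complexities**

| Property | $f_i(x)$ | Space | Sample complexity |
|---|---|---|---|
| Worst real-valued [1, 3] | $1$-Lipschitz | $\mathbb R$ | $k/(\varepsilon^2\log k)$ |
| Sorted distribution [4, 5] | $\mathbf 1_{[0,x]}$ | $L_1$ | $k/(\varepsilon^2\log k)$ for $\varepsilon\ge k^{c-1}$ |
| Distribution [8] | $xe_i$ | $\ell_1$ | $k/\varepsilon^2$ |

### 1.2 Existing methods

**Plug-in** The empirical estimator has worst-case risk of order $\min\{1,\sqrt{k/n}\}$ in every space, already for the distance to uniformity. Local moment matching [5] and profile maximum likelihood [6, 9] do better, within limits identified by Han [7]. They discard the symbols' labels, so they apply only to symmetric properties.

**Approximation and a union bound** Polynomial approximation gives optimal estimators for many real-valued properties [1, 2, 3, 10, 11]. The work closest to ours is [1], which assumes $\log n\asymp\log k$ and proves exponential tail bounds. A union bound then handles $\exp(k^{1-c})$ properties simultaneously. This does not cover a Hilbert space of dimension $k$, whose dual ball needs a net of size $e^{\Theta(k)}$. It also gives no lower bound for larger families. To our knowledge, the dependence of the rate on the space has not been studied.

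## 2 New methodology

For independent uniform signs $\epsilon_l$, define the *Rademacher averages*
$$\beta_d:=\sup_{v_1,\ldots,v_d\in V}\mathbb E\Big\|\frac1d\sum_{l=1}^d\epsilon_lv_l\Big\|.$$
Thus $\beta_1$ is the radius of $V$. Averaging over the omitted index shows that $\beta_d$ is non-increasing. Taking all $v_l$ equal gives $\beta_d\gtrsim\beta_1/\sqrt d$.

**High-level idea** To resolve probabilities $\sqrt m$ times more finely than the sampling noise, an estimator must pool $e^{\Theta(m)}$ symbols. The alphabet holds about $d=ke^{-m}$ such pools. Suppose that different pools move $f$ in different directions. Then each hides an independent sign, and these signs cause an error of order $\beta_d\sqrt{k/(nm)}$.

Conversely, at this resolution we can estimate about $e^d$ real-valued properties at once. Near the data, that many linear functionals approximate all the others up to slope $\beta_d$. We therefore chain over the dual ball and use a different bias correction at each link.

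Chaining with estimators in place of empirical means was used for mean estimation by Bartl and Mendelson [17]. The feature specific to our problem is that the number of links at a level determines how much *bias* can be removed there.

## 3 Implications and new results

Our general bound is Theorem 6 in Section 5. We first describe what it and its proof yield. For $d\ge1$, let
$$\rho(d):=\min\left\{1,\ \sqrt{\frac{k}{n\log(e+k/d)}}\right\}.$$
Up to constants, $\rho(1)$ is the rate for real-valued properties and $\rho(k)$ is the rate for learning $p$. We do not assume $\log n\asymp\log k$.

### Implication 1: A dichotomy

A space has *nontrivial type* if there are $q\in(1,2]$ and $T<\infty$ such that $\mathbb E\|\sum_l\epsilon_ly_l\|\le T(\sum_l\|y_l\|^q)^{1/q}$ for all finite sequences $(y_l)$.

**Theorem 1.** *Let $\mathcal Y\ne\{0\}$ be a Banach space. For all $k\ge2$ and $n\ge1$:*

*(a) If $\mathcal Y$ has nontrivial type, then $R_n(\mathcal Y,k)\asymp_{\mathcal Y}\rho(1)$.*

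*(b) Otherwise, $R_n(\mathcal Y,k)\asymp\rho(k)$.*

For $\varepsilon$ below an absolute constant, the worst-case sample complexity in a fixed space is therefore of order $k/(\varepsilon^2\log k)$ or $k/\varepsilon^2$. No intermediate rate occurs. Hilbert spaces and $L_q$ with $1<q<\infty$ keep the whole saving, while $\ell_1$ and $C[0,1]$ keep none of it.

### Implication 2: Tight rates in growing spaces

Intermediate rates do occur when the space depends on $k$.

**Theorem 2.** *Table 2 gives $R_n(V,k)$ up to absolute constants, for all $k\ge2$ and $n\ge1$. Here $D\ge1$, and $D$ is replaced by $k$ if it exceeds $k$.*

**Table 2: Min-max risks**

| Space or slope set | Risk |
|---|---|
| Any Hilbert space | $\rho(1)$ |
| $\ell_\infty^M$, that is, $M$ properties at once | $\rho(\log_2 2M)$ |
| $\ell_1^D$ | $\rho(D)$ |
| $D\times D$ matrices with the trace norm | $\rho(D)$ |
| A set system of VC dimension $D$ | $\rho(D)$ |
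| $\ell_q^D$ with $1\le q\le2$ | $\rho(1)+D^{1/q-1}\rho(D)$ |

*Remarks on Table 2:* For a set system $\mathcal C$ on a finite set, $V\subset\ell_\infty(\mathcal C)$ is the symmetric convex hull of the incidence vectors $(\mathbf 1_{z\in A})_{A\in\mathcal C}$. The upper bound thus covers the auditing example. In $\ell_q^k$ with $q\le2$ and $n\ge k$, the saving is $\min\{\log k,k^{2-2/q}\}$.

The second row shows that some loss in the tail exponent of [1] is necessary. Suppose every real-valued $1$-Lipschitz property had an estimator with bias $O(\rho(1))$ and tails $2e^{-cn\varepsilon^2}$. For $n=k$ and $\log M\asymp k/\log k$, a union bound would give risk $O(1/\sqrt{\log k})$ in $\ell^M_\infty$. The true risk has order $1/\sqrt{\log\log k}$.

### Implication 3: Individual properties

A particular property can be easy in a hard space. Let $H_f(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-balls that cover $f(\Delta_k)$.

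**Theorem 3.** *For every $1$-Lipschitz additive property $f$ and every $\varepsilon\in(0,1]$,*
$$C_f(4\varepsilon)\lesssim\frac{k}{\varepsilon^2\log\big(e+k/(1+H_f(\varepsilon))\big)},\qquad H_f(2\varepsilon)\le C_f(\varepsilon)\log\Big(e+\frac{ek}{C_f(\varepsilon)}\Big).$$
*Hence, along any sequence of such properties in any spaces, $C_f(\varepsilon)=o(k)$ for every fixed $\varepsilon$ if and only if $H_f(\varepsilon)=o(k)$ for every fixed $\varepsilon$.*

For the sorted distribution, geometric rounding gives $H_f(\varepsilon)\lesssim\varepsilon^{-1}\log^2(k/\varepsilon)$. Theorem 3 therefore recovers the upper bound in the second row of Table 1, including its range of accuracies.

### Implication 4: The limit of Rademacher averages

Theorem 6 determines the risk from the sequence $(\beta_d)$ up to a factor of order $\log\log k$. For general slope sets, no bound based on the order of magnitude of this sequence can do better.

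**Theorem 4.** *Let $k\ge16$ and $n\ge4k$. There are a slope set $V$ and two norms whose Rademacher averages agree up to absolute constants for every $d$, and for which*
$$R_n(V,k)\asymp\rho(1)\qquad\text{and}\qquad R_n(V,k)\asymp\rho(1)\log\log k,$$
*respectively. The first attains the lower bound of Theorem 6, and the second attains its upper bound.*

**Outline** Section 4 builds a real-valued estimator with adjustable bias. Section 5 chains these estimators and states the general bound. Section 6 lists open problems. The proofs are in the appendices.

## 4 Estimating real-valued properties at a given resolution

### 4.1 Problem formulation

For upper bounds we use two independent Poisson samples, with independent counts $N_i,N_i'\sim\mathrm{Poi}(np_i)$. They can be drawn from $4n$ observations except with probability at most $1/(2n)$, by Chebyshev's inequality. In the exceptional case we output $f$ at the uniform distribution, which has error at most $2\beta_1$. An estimator with risk $R$ in the Poisson model therefore gives
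$$R_{4n}(f)\le R+\beta_1/n.\tag{1}$$

Let $m_0:=\max\{1,k/n\}$. For a *resolution* $m\ge m_0$, put
$$u(m):=\sqrt{\frac{k}{nm}}\le1,\qquad T(m):=ke^{-m/2}.$$
We aim for error $O(u(m))$ with failure probability about $e^{-T(m)}$.

### 4.2 Estimator construction

**Step 1: Making the noise Gaussian** For an integer $N\ge0$, let $Y_N$ be the square root of a chi-squared variable with $2N+1$ degrees of freedom. A noncentral chi-squared law is a Poisson mixture of central ones. In particular, if $N\sim\mathrm{Poi}(nx)$, then $Y_N$ is distributed as $|\sqrt{2nx}+Z|$ with $Z$ standard normal.

**Step 2: Deconvolving** Fix a smooth even function $\chi$ supported on $[-1,1]$ with $\chi(0)=1$. Let $\kappa$ be the even Schwartz function whose Fourier transform is
$$\hat\kappa(\xi)=e^{\xi^2/2}\chi(4\xi/\sqrt m).$$
This is a standard deconvolution kernel [12]; see [13] for a related approach to non-smooth functionals. For an additive property $g$, define
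$$\hat g_i(N):=\mathbb E\int g_i\Big(\frac{(Y_N+w)^2}{2n}\Big)\kappa(w)\,dw,\qquad\hat g:=\sum_i\hat g_i(N_i),\tag{2}$$
where the expectation is over $Y_N$ with $N$ fixed.

### 4.3 Characterization

**Theorem 5.** *There is an absolute constant $c_0$ such that, for every real-valued $1$-Lipschitz additive property $g$, every $p\in\Delta_k$, $m\ge m_0$, and $s\ge1$,*
$$\Pr\big(|\hat g-g(p)|>c_0s\,u(m)\big)\le2e^{-sT(m)}.$$

For $m\asymp\log n$, bounds of this kind appear in [1, 6]. We need them uniformly in $m$.

Suppose $A\ge1$ and $T(m)\ge1$. If $\mathcal E$ is the largest error among at most $e^{AT(m)}$ such properties, a union bound gives
$$\Pr\big(\mathcal E>c_0(A+s)u(m)\big)\le2e^{-sT(m)}\quad(s\ge0),\qquad\mathbb E\,\mathcal E\le c_0(A+2)u(m).\tag{3}$$

## 5 A unified chaining approach to vector-valued properties

Let $\bar u:=\min\{1,\sqrt{k/n}\}=u(m_0)$, and define the non-increasing function
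$$b(u):=\beta_{\lceil k\exp(-k/(nu^2))\rceil}.$$

**Theorem 6.** *For every Banach space, every slope set $V$, and all $k\ge2$ and $n\ge1$,*
$$\sup_{0<u\le\bar u}u\,b(u)\ \lesssim\ R_n(V,k)\ \lesssim\ \int_0^{\bar u}b(u)\,du.$$

**Discussion** The two sides are related as Sudakov's and Dudley's bounds are. Call them $\mathcal S$ and $\mathcal I$. We have $b(u)=\beta_1$ for $u\le\sqrt{k/(n\log k)}$, and $b(u)\le\mathcal S/u$ throughout $(0,\bar u]$. Hence, for $k\ge3$,
$$\mathcal I\le\big(1+\tfrac12\log\log k\big)\,\mathcal S.\tag{4}$$
Evaluating the lower bound at $u(m)$ with $m=\max\{m_0,\log(k/d)\}$ gives
$$R_n(V,k)\gtrsim\mathcal S\ge\beta_d\,\rho(d)\qquad(1\le d\le k).\tag{5}$$

**Computational complexity** In a fixed space of nontrivial type, chaining is unnecessary: formula (2), applied directly to $f$, is rate-optimal. Once the vectors $\hat f_i(N)$ and $\sum_i\hat f_i(0)$ are tabulated, it takes $O(n)$ vector additions. We make no efficiency claim for the general estimator.

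## 6 Conclusion and future directions

The logarithmic saving for Lipschitz properties comes from cancellation among symbols. In a fixed space it is fully present if the space has nontrivial type, and absent otherwise. In growing spaces, Rademacher averages measure how much of it remains.

Two problems remain open. One is to find a finer invariant that gives the risk of every slope set up to constants; by Theorem 4, it must use more than the order of $(\beta_d)$. The other is to attain Theorem 6 efficiently, given a suitable oracle for the norm.

## A Outline for appendices

Appendix B proves Theorem 5. Appendices C and D prove the upper and lower bounds of Theorem 6. Appendix E derives Theorems 1–4.

Besides symmetrization and the contraction inequalities for Rademacher sums [14, Chapters 4 and 6], we use three published results.

- **Poisson concentration** [19]. Let $F$ be a function of independent Poisson counts with total mean $n$. Suppose it changes by at most $S$ when one count increases by one. Then $\Pr(|F-\mathbb EF|>Sz)\le2\exp(-z^2/(2(n+z)))$. A related inequality appears in [1].
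- **Pisier's theorem** [15]; see also [14, Chapter 9]. A Banach space without nontrivial type contains a $(1+\eta)$-isomorphic copy of $\ell_1^d$ for every $d$ and every $\eta>0$.
- **Dudley's bound** [20]. A set system of VC dimension $D$ has Rademacher complexity $O(\sqrt{D/d})$ on any $d$ points.

## B Proof of Theorem 5

**Lemma 1.** *Let $g_i$ be $1$-Lipschitz with values in any Banach space. If $N\sim\mathrm{Poi}(nx)$, then*
$$\|\mathbb E\hat g_i(N)-g_i(x)\|\lesssim\sqrt{\frac{x}{nm}}+\frac1{nm}.$$
*Moreover, $\|\hat g_i(l+1)-\hat g_i(l)\|\lesssim e^{m/8}/n$ for every integer $l\ge0$.*

*Proof.* Let $h$ be the convolution of $\kappa$ with the standard normal density. Its Fourier transform is $\chi(4\xi/\sqrt m)$. So $\int h=1$, and $\int|z|^a|h(z)|\,dz\lesssim m^{-a/2}$ for $a=1,2$.

Because $\kappa$ is even, the integral in (2) is an even function of $Y_N$. With $\theta=\sqrt{2nx}$, Step 1 gives
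$$\mathbb E\hat g_i(N)=\int g_i\Big(\frac{(\theta+z)^2}{2n}\Big)h(z)\,dz.$$
The argument of $g_i$ differs from $x$ by at most $(2\theta|z|+z^2)/(2n)$. This proves the first bound.

For the second, couple $Y_{l+1}^2=Y_l^2+G$, where $G$ is chi-squared with two degrees of freedom. Then
$$|(Y_{l+1}+w)^2-(Y_l+w)^2|\le G+2|w|\sqrt G.$$
The increment is therefore $O(1/n)\int(1+|w|)|\kappa(w)|\,dw$. By Cauchy–Schwarz and Plancherel, this integral is
$$\lesssim\|\hat\kappa\|_2+\|\hat\kappa''\|_2\lesssim m^{5/4}e^{m/32}\lesssim e^{m/8}.\qquad\square$$

Summing over $i$, the bias of $\hat g$ is $O(u(m)+u(m)^2)=O(u(m))$.

Now apply Poisson concentration with $S\lesssim e^{m/8}/n$, $t=sT(m)$, and $z=2(\sqrt{nt}+t)$. The failure probability is at most $2e^{-t}$. Since $k\le nm$, we have $T(m)\le n$. Thus $z\le4s\sqrt{nT(m)}$, and
$$Sz\lesssim se^{-m/8}\sqrt{k/n}\lesssim s\,u(m).$$
This proves Theorem 5. $\square$

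## C Proof of Theorem 6: The upper bound

Let $B^*$ be the unit ball of the dual space.

### C.1 Ancillary result

The next lemma is a local form of known $\ell_\infty$ entropy estimates; see Rudelson and Vershynin [16]. We prove it by the boosting argument used in sample compression [21, 22].

**Lemma 2.** *Let $v_1,\ldots,v_M\in V$, $1\le d\le M$, and $\delta\ge\beta_d$. Give $B^*$ the seminorm $\max_l|a(v_l)|$. Every $A\subset B^*$ of diameter at most $160\delta$ can be partitioned into $\exp(O(d\log^2(eM/d)))$ sets of diameter at most $40\delta$.*

*Proof.* For each $l$, cover $\{a(v_l):a\in A\}$ by at most $161$ disjoint intervals of length $\delta$. The interval containing $a(v_l)$ is the *label* of $a$ at $l$. A *record* is a multiset of $d$ indices together with labels at those indices. There are at most $(322eM/d)^d$ records. For each record consistent with some element of $A$, fix one such element.

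Let $\mu$ be a distribution on $[M]$, and let $U$ consist of $d$ independent draws from it. Symmetrization and contraction give
$$\mathbb E\sup_{c\in2B^*}\Big(\sum_l\mu_l|c(v_l)|-\frac1d\sum_{l\in U}|c(v_l)|\Big)\le4\beta_d.$$
Fix a $U$ for which the supremum is at most $4\delta$. If $a,a'\in A$ have the same labels on $U$, then $\sum_l\mu_l|(a-a')(v_l)|\le5\delta$. Hence
$$\mu\{l:|(a-a')(v_l)|>20\delta\}\le1/4.$$

Now fix $a\in A$, give every index weight one, and run $L=\lceil9\log(eM/d)\rceil$ rounds. In round $t$, take $\mu$ proportional to the weights and choose $U$ as above. Write down the record of $a$ on $U$, and let $a^{(t)}$ be the element fixed for that record. Then double the weight of each $l$ with $|(a-a^{(t)})(v_l)|>20\delta$.

The final total weight is at most $M(5/4)^L$. So at most $M(5/(4\sqrt2))^L\le d$ indices are doubled in at least half of the rounds. Write down one more record of $a$ that includes all these indices.

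Partition $A$ according to the sequence of $L+1$ records. The number of parts is as claimed. Let $a$ and $a'$ lie in the same part. At an index in the last record, they differ by at most $\delta$. At any other index, each is within $20\delta$ of $a^{(t)}$ in more than half of the rounds. Some round works for both, so they differ by at most $40\delta$. $\square$

### C.2 Choosing the scales

If $m_0>\log k$, then $b\equiv\beta_1$ on $(0,\bar u]$, and the empirical estimator has risk at most $2\beta_1\bar u=2\mathcal I$. Assume therefore that $m_0\le\log k$. Put
$$m_j:=4^jm_0,\qquad u_j:=2^{-j}\bar u,\qquad d_j:=\lceil ke^{-m_j}\rceil,$$
and let $J$ be the largest $j$ with $m_j\le\log k$. For $0\le j\le J$ we have $d_j\le2ke^{-m_j}$ and $T(m_j)\ge1$. Also $d_{J+1}=1$.

For $0\le j\le J+1$, define
$$\delta_j:=\max_{j\le l\le J+1}4^{j-l}\beta_{d_l}.$$
Then $\delta_j\ge\beta_{d_j}$, $\delta_{j+1}\le4\delta_j$, and $\delta_{J+1}=\beta_1$. Since $\beta_{d_l}=b(u_l)$ and $b$ is non-increasing,
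$$\sum_{j=0}^{J+1}u_j\delta_j\le2\sum_{l=0}^{J+1}u_lb(u_l)\le4\mathcal I.\tag{6}$$

### C.3 Localizing the probabilities

From the counts $N_i'$, form $\hat p_i:=N_i'/n$ and $s_i:=\sqrt{N_i'+1}/n$. Define nested grids
$$\Gamma_{-1,i}:=\{\hat p_i\},\qquad\Gamma_{j,i}:=\{\hat p_i+ls_i/m_j:\ l\in\mathbb Z,\ |l|\le m_j^2\}\quad(0\le j\le J).$$
Let $Z_j:=\sum_i\operatorname{dist}(p_i,\Gamma_{j,i})$.

**Lemma 3.** *For $-1\le j\le J$, we have $\mathbb EZ_j\lesssim u_j$.*

*Proof.* For $j=-1$, use $\mathbb E|\hat p_i-p_i|\le\min\{2p_i,\sqrt{p_i/n}\}$.

For $j\ge0$, the grid extends at least $m_js_i/2$ on each side of $\hat p_i$. Whether or not $p_i$ lies in that range,
$$\operatorname{dist}(p_i,\Gamma_{j,i})\le\frac{s_i}{m_j}+\frac{2(p_i-\hat p_i)^2}{m_js_i}.$$
If $N\sim\mathrm{Poi}(\lambda)$, then $\mathbb E(N-\lambda)^4=\lambda+3\lambda^2$ and $\mathbb E(N+1)^{-1}\le1/\lambda$. By Cauchy–Schwarz, the right side above has expectation $O(\sqrt{1+np_i}/(nm_j))$. Summing over $i$ gives
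$$\mathbb EZ_j\lesssim\frac{\sqrt{k(k+n)}}{nm_j}\le\sqrt2\,u_j,$$
because $1+k/n\le2m_j$. $\square$

For $-1\le j\le J$, let $f^{(j)}$ be the additive property whose $i$th term interpolates $f_i$ linearly on $\Gamma_{j,i}$ and is constant beyond the extreme grid points. Thus $f^{(-1)}\equiv f(\hat p)$. Set $f^{(J+1)}:=f$.

For a functional $a$, let $|a|_j$ be the largest Lipschitz constant among the terms of $a\circ f^{(j)}$. A coarse slope is an average of finer slopes, so
$$|a|_{j-1}\le|a|_j\le\beta_1\|a\|.$$
For $0\le j\le J$, the seminorm $|a|_j$ is the maximum of $|a(v)|$ over a list of $2k\lfloor m_j^2\rfloor$ slopes $v\in V$.

### C.4 Chaining

Starting from $\mathcal A_{J+1}:=\{B^*\}$, we construct successively finer partitions $\mathcal A_J,\ldots,\mathcal A_0$. Each cell of $\mathcal A_j$ will have $|\cdot|_j$-diameter at most $40\delta_j$.

A cell of $\mathcal A_{j+1}$ has $|\cdot|_j$-diameter at most $40\delta_{j+1}\le160\delta_j$. Lemma 2, with $d=d_j$ and $\delta=\delta_j$, splits it into $\exp(O(d_jm_j^2))$ cells of the required diameter. Consequently,
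$$\log|\mathcal A_j|\lesssim\sum_{l=j}^Jke^{-m_l}m_l^2\lesssim T(m_j).\tag{7}$$

Choose a representative in each cell, with $0$ representing the cell of $\mathcal A_{J+1}$. For $a\in B^*$, let $a_j$ be the representative of its cell in $\mathcal A_j$. Summation by parts gives
$$a\circ f=a(f(\hat p))+\sum_{j=0}^{J}(a_j-a_{j+1})\circ\big(f^{(j)}-f^{(-1)}\big)+\sum_{j=0}^{J+1}(a-a_j)\circ\big(f^{(j)}-f^{(j-1)}\big).\tag{8}$$

**The first sum is estimated.** Its $j$th summand is a real-valued $160\delta_j$-Lipschitz additive property. As $a$ varies, there are at most $|\mathcal A_j|$ such properties, and they depend on the data only through the counts $N_i'$. Estimate each from the independent counts $N_i$, using (2) at resolution $m_j$. By (3) and (7), the largest error at level $j$ has expectation $O(\delta_ju_j)$.

**The second sum is discarded.** Its $j$th summand is $80\delta_j$-Lipschitz, and the $i$th term of that summand vanishes on $\Gamma_{j-1,i}$. Its absolute value at $p$ is thus at most $80\delta_jZ_{j-1}$, uniformly in $a$.

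Let $\hat L(a)$ be $a(f(\hat p))$ plus the estimates of the summands in the first sum. By Lemma 3 and (6),
$$\mathbb E\sup_{a\in B^*}|\hat L(a)-a(f(p))|\lesssim\mathcal I.$$
Output $f(p')$, where $p'\in\Delta_k$ minimizes $\sup_a|\hat L(a)-a(f(p'))|$. By the triangle inequality, its error is at most twice the supremum displayed above.

It remains to return to a fixed sample size. Since $\lceil ke^{-m_0}\rceil\le\min\{k,n\}$, we have $\mathcal I\ge\bar ub(\bar u)\gtrsim\beta_1/\sqrt n$. This absorbs the extra term in (1), and also covers sample sizes below four. Finally,
$$\sqrt n\,\mathcal I=\frac{\sqrt k}2\int_{m_0}^\infty\beta_{\lceil ke^{-m}\rceil}\,m^{-3/2}\,dm$$
is non-decreasing in $n$. Replacing $n$ by $\lfloor n/4\rfloor$ therefore costs only a constant factor. $\square$

## D Proof of Theorem 6: The lower bound

As in [10, 11, 13], we use priors whose mixtures are hard to distinguish. Ours are Riesz products, which hide signs at several resolutions at once. Theorem 6 needs one resolution, and Theorem 4 needs many. The scales $m_j$, $d_j$ and the index $J$ are chosen afresh here.

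### D.1 Hiding signs in one probability

Fix $m\ge\max\{1,k/n\}$, an integer $J\ge0$, and a large absolute constant $K$. For $0\le j\le J$, put
$$m_j:=16^jm,\qquad\omega_j:=K\sqrt{m_j},\qquad\tau:=\sqrt{2n/k}.$$
Then $\omega_j=4^j\omega_0$, $\omega_0\ge K$, and $\omega_0\tau\ge K$.

Let $W$ be the probability density proportional to $(\sin(x/32)/(x/32))^8$. It has a finite fourth moment, and its Fourier transform is supported on $[-1/4,1/4]$. The inequality $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$ gives
$$\int|W(x+iy)|\,dx\lesssim e^{|y|/4}.\tag{9}$$
Set $w(\theta):=\omega_0W(\omega_0(\theta-\tau))$. For $\sigma\in\{\pm1\}^{J+1}$, define
$$\mu_\sigma(\theta):=w(\theta)\prod_{j=0}^J(1+\sigma_j\sin\omega_j\theta),\qquad\psi_j(\theta^2):=\frac\tau{\omega_j}\sin(\theta/\tau)\sin(\omega_j\theta).$$
The last expression is even in $\theta$, and its derivative has absolute value at most $2|\theta|$. So $\psi_j$ is a well-defined $1$-Lipschitz function on $[0,\infty)$, bounded by $\tau/\omega_j$.

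**Lemma 4.** *Each $\mu_\sigma$ is a probability density. Let $\theta\sim\mu_\sigma$, $\lambda=\theta^2$, and $N\sim\mathrm{Poi}(\lambda)$. Then:*

*(a) $\mathbb E\lambda$ does not depend on $\sigma$ and lies in $[\tau^2,2\tau^2]$, and $\operatorname{Var}\lambda\lesssim\tau^2$.*

*(b) $\sigma_j\,\mathbb E\psi_j(\lambda)\ge\tau/(4\omega_j)$.*

*(c) Flipping $\sigma_j$ changes the law of $N$ by $O(e^{-\omega_j^2/100})$ in total variation.*

*Proof.* Expand the product into exponentials $e^{i\xi\theta}$, where $\xi=\sum_l\eta_l\omega_l$ and $\eta_l\in\{0,\pm1\}$. Distinct $\eta$ give distinct integer multiples of $\omega_0$. If $l$ is the largest index with $\eta_l\neq0$, then $|\xi|\ge2\omega_l/3$. The coefficients of all terms with this largest index have total absolute value $2^l$.

(a) The Fourier transform of $w$ is supported on $[-\omega_0/4,\omega_0/4]$. Hence the nonnegative function $\mu_\sigma$ has the same moments of orders $0,\ldots,4$ as $w$. These give $\mathbb E\lambda=\tau^2+\omega_0^{-2}\int x^2W$ and $\operatorname{Var}\lambda\lesssim\tau^2\omega_0^{-2}+\omega_0^{-4}$. The claims follow for large $K$.

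(b) After multiplication by $\sin\omega_j\theta$, the product has constant term $\sigma_j/2$. Its other frequencies have absolute value at least $\omega_0$, so they lie outside the spectrum of $w(\theta)\sin(\theta/\tau)$. Thus
$$\mathbb E\psi_j(\lambda)=\frac{\sigma_j\tau}{2\omega_j}\int W(x)\sin\Big(1+\frac x{\omega_0\tau}\Big)dx.$$
For large $K$, the integral is at least $1/2$.

(c) For $z=\theta+iy$,
$$\sum_{t\ge0}\Big|e^{-z^2}\frac{z^{2t}}{t!}\Big|=e^{|z|^2-\operatorname{Re}z^2}=e^{2y^2}.$$
Consider a frequency $\xi$ with largest index $l$, and let $y=\omega_l/12$. The integrands below are entire and decay in horizontal strips, so we may move the line of integration to $\operatorname{Im}z=y\operatorname{sign}\xi$. By (9),
$$\sum_{t\ge0}\Big|\int w(\theta)e^{i\xi\theta}e^{-\theta^2}\frac{\theta^{2t}}{t!}\,d\theta\Big|\lesssim e^{-|\xi|y+\omega_0y/4+2y^2}\le e^{-\omega_l^2/72}.$$
Only terms with $l\ge j$ depend on $\sigma_j$. Finally, $\sum_{l\ge j}2^le^{-\omega_l^2/72}\lesssim e^{-\omega_j^2/100}$. $\square$

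### D.2 A prior on distributions

For each $j$, partition $[k]$ into $d_j:=\lceil ke^{-m_j}\rceil$ blocks with sizes in $[k/(2d_j),2k/d_j]$. Give every block at every level an independent uniform sign. Symbol $i$ inherits the vector $\sigma^{(i)}$ of the signs of its blocks.

Given the signs, draw $\theta_i\sim\mu_{\sigma^{(i)}}$ independently, set $\lambda_i=\theta_i^2$, and observe independent counts $N_i\sim\mathrm{Poi}(\lambda_i)$. Let $\bar n:=k\,\mathbb E\lambda_1\in[2n,4n]$. For a block $B$ at level $j$, define
$$Q_{j,B}:=\frac1{\bar n}\sum_{i\in B}\psi_j(\lambda_i).$$

**Lemma 5.** *Under this prior:*

*(a) Every estimator of $Q_{j,B}$ from the counts, randomized or not, has expected error $\gtrsim u(m_j)/d_j$.*

*(b) If the terms of $f$ are $V$-Lipschitz on $[0,\infty)$, then $f(\lambda/\bar n)$ can be estimated from the counts with expected error $\lesssim R_n(V,k)$.*

*Proof.* (a) Let $A:=|B|\tau/(\omega_j\bar n)\asymp u(m_j)/d_j$. Since $|Q_{j,B}|\le A$, we may assume that the estimator takes values in $[-A,A]$.

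Condition on all signs except that of $B$. The two conditional means of $Q_{j,B}$ differ by at least $A/2$. Since $|B|\le2e^{m_j}$, the two laws of the counts are within total variation $O(e^{m_j-K^2m_j/100})$. This is at most $1/8$ for large $K$, so the estimator's two means differ by at most $A/4$. Its average error is therefore at least $A/8$.

(b) Put $\Lambda:=\sum_i\lambda_i$ and $p:=\lambda/\Lambda$. By Lemma 4(a), both $\Lambda$ and $\sum_iN_i$ have mean $\bar n$ and variance $O(n)$. Hence
$$\mathbb E\|f(p)-f(\lambda/\bar n)\|\le\beta_1\mathbb E|\Lambda/\bar n-1|\lesssim\frac{\beta_1}{\sqrt n},\qquad\Pr\Big(\sum_iN_i<n\Big)\lesssim\frac1n.$$

When $\sum_iN_i\ge n$, order the observations at random. Given $\lambda$, the first $n$ are independent draws from $p$, and we apply a nearly optimal estimator of $f(p)$. Otherwise we output $f$ at the uniform distribution. The total expected error is $O(R_n(V,k)+\beta_1/\sqrt n)$.

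Finally, $R_n(V,k)\gtrsim\beta_1/\sqrt n$. Indeed, estimating $p\mapsto p_1v$ with $v\in V$ includes estimating a Bernoulli parameter. $\square$

### D.3 From blocks to Rademacher averages

Take $J=0$, write $d=d_0$ and $Q_B=Q_{0,B}$, and assign a vector $v_B\in V$ to each block. For $i\in B$, let
$$f_i(x):=v_B\,\psi_0(\bar nx)/\bar n.$$
This property is $V$-Lipschitz, and $f(\lambda/\bar n)=\sum_BQ_Bv_B$.

Let $(Q_B')$ be a conditionally independent copy of $(Q_B)$ given the counts. Every estimator has the same expected error for the two copies. So Lemma 5(b) and the triangle inequality give
$$R_n(V,k)\gtrsim\mathbb E\Big\|\sum_B(Q_B-Q_B')v_B\Big\|.$$

The blocks are independent, so the variables $Q_B-Q_B'$ are independent and symmetric. Each $Q_B'$ is a randomized estimator of $Q_B$, and Lemma 5(a) gives $\mathbb E|Q_B-Q_B'|\gtrsim u(m)/d$. By Jensen's inequality and contraction,
$$R_n(V,k)\gtrsim\mathbb E\Big\|\sum_B\epsilon_B\big(\mathbb E|Q_B-Q_B'|\big)v_B\Big\|\gtrsim\frac{u(m)}d\,\mathbb E\Big\|\sum_B\epsilon_Bv_B\Big\|.$$
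The supremum over the $v_B$ is $u(m)\,b(u(m))$. As $m$ varies, $u(m)$ covers $(0,\bar u]$. $\square$

## E Proofs of other theorems

### E.1 Proof of Theorem 1

Suppose $\mathcal Y$ does not have nontrivial type. Pisier's theorem gives $\beta_k=1$, so (5) yields the lower bound $\rho(k)$. The empirical estimator attains it.

Now suppose $\mathcal Y$ has type $q>1$ with constant $T$. The lower bound is (5) with $d=1$. For the upper bound, put $\gamma:=1-1/q$ and $m:=1+4\gamma\log k$. If $m<k/n$, then $\rho(1)\gtrsim_{\mathcal Y}1$ and a constant estimator suffices.

Otherwise apply (2) to $f$. By Lemma 1, the bias is $O(u(m))$ and the increments are at most $S\lesssim k^{\gamma/2}/n$. Symmetrization and the type inequality give
$$\mathbb E\|\hat f-\mathbb E\hat f\|\le TS\Big(\sum_i\mathbb E|N_i-N_i'|^q\Big)^{1/q}\le TS\sqrt{2n}\,k^{1/q-1/2}\lesssim Tk^{-\gamma/2}\sqrt{k/n}.$$
Both terms are $O_{\mathcal Y}(\rho(1))$, and (1) completes the proof. $\square$

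### E.2 Proof of Theorem 2

Write $m=k/(nu^2)$, which is at least one for $u\le\bar u$. For every $A>0$,
$$\int_0^{\bar u}\min\{1,m/A\}\,du\le2\min\big\{1,\sqrt{k/(nA)}\big\}.\tag{10}$$

**The first five rows** Take $D=1$ for Hilbert spaces and $D=\lfloor\log_22M\rfloor$ for $\ell_\infty^M$. In all five rows,
$$\beta_D\ge1/2,\qquad\beta_d\lesssim\min\{1,\sqrt{D/d}\}.$$
The first bound follows from an isometric copy of $\ell_1^D$ or from a shattered set. The second follows from the sub-Gaussian maximal inequality for $\ell_\infty^M$, from Dudley's bound for set systems, and from comparison with the Euclidean norm in the other cases. Only $d\le k$ matters, so we may replace $D$ by $\min\{D,k\}$.

Now (5) gives the lower bound $\rho(D)$. With $L:=\log(k/D)$,
$$b(u)\lesssim\min\{1,e^{(m-L)/2}\}\le2\min\{1,m/(1+L)\}.$$
Theorem 6 and (10) give the matching upper bound.

**The last row** Put $\gamma:=1-1/q$. The basis vectors and the type inequality give $\beta_d=d^{-\gamma}$ for $d\le D$. Comparison with the Euclidean norm gives $\beta_d\le D^{-\gamma}\sqrt{D/d}$ for $d\ge D$. The lower bound is (5) with $d=1$ and $d=D$.

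For $0\le m\le\log k$, convexity gives $(ke^{-m})^{-\gamma}\le k^{-\gamma}+m/\log k$. Therefore
$$b(u)\le D^{-\gamma}\min\{1,e^{(m-L)/2}\}+\min\{1,m/\log k\},$$
and (10) applies to each term as before. $\square$

### E.3 Proof of Theorem 3

Let $H:=1+H_f(\varepsilon)$. If $k/H\le e$, the empirical estimator proves the first inequality. Otherwise put $m:=\log(k/H)$ and $n:=\lceil Kk/(\varepsilon^2m)\rceil$, for a large constant $K$. Then $m\ge\max\{1,k/n\}$ and $T(m)\ge H$.

We use minimum-distance selection, following Yatracos [18]. Let $y_1,\ldots,y_M$ be the centers of a smallest $\varepsilon$-cover of $f(\Delta_k)$. For each pair, choose $a_{st}\in B^*$ with $a_{st}(y_s-y_t)=\|y_s-y_t\|$. Estimate the $M^2\le e^{2T(m)}$ properties $a_{st}\circ f$ at resolution $m$. By (3), the largest error $\mathcal E$ satisfies $\mathbb E\,\mathcal E\lesssim\varepsilon/\sqrt K$.

Output the center $y$ for which the numbers $a_{st}(y)$ are closest to these estimates in the maximum norm. Some center is within $\varepsilon$ of $f(p)$, and $y$ is within $2(\varepsilon+\mathcal E)$ of that center. The error is thus at most $3\varepsilon+2\mathcal E$. For large $K$, (1) gives $R_{4n}(f)\le4\varepsilon$.

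For the second inequality, let $n=C_f(\varepsilon)$ and take an estimator with risk below $2\varepsilon$. By sufficiency and Jensen's inequality, we may assume it is a deterministic function of the counts. It then takes at most $\binom{n+k-1}{n}\le(e+ek/n)^n$ values. Every $f(p)$ lies within $2\varepsilon$ of one of them. $\square$

### E.4 Proof of Theorem 4

Let $J$ be the largest integer with $16^J\le\log k$, so that $J+1\asymp\log\log k$. For $0\le j\le J$, put $m_j:=16^j$ and $d_j:=\lceil ke^{-m_j}\rceil$. On $\prod_j\mathbb R^{d_j}$, define
$$V:=\{y:\|y_j\|_1\le4^{j-J}\text{ for all }j\},\qquad\|y\|_{\max}:=\max_j\|y_j\|_1,\qquad\|y\|_{\mathrm{sum}}:=\sum_j\|y_j\|_1.$$
Let $r:=4^{-J}\sqrt{k/n}\asymp\rho(1)$. Note that $4^{j-J}u(m_j)=r$ for every $j$.

**The Rademacher averages agree** By Khintchine's inequality, the $j$th factor of $V$ has Rademacher averages of order
$$t_j:=4^{j-J}\min\{1,\sqrt{d_j/d}\}.$$
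Under either norm, $\max_jt_j\lesssim\beta_d\lesssim\sum_jt_j$. The $t_j$ increase geometrically while $d_j\ge d$. Once $d_j<d$, they decrease geometrically, because $d_{j+1}/d_j\le2e^{-15}$. So their sum and their maximum are comparable.

**The max norm** This norm is the maximum of the functionals $y\mapsto\langle\sigma,y_j\rangle$ over $j\le J$ and $\sigma\in\{\pm1\}^{d_j}$. Composing one of them with a $V$-Lipschitz property gives a $4^{j-J}$-Lipschitz property. Estimate it at resolution $m_j$.

We have $d_j\le2T(m_j)$ and $T(m_j)\ge\sqrt k$. By (3), the largest error at level $j$ exceeds $c_0(2+s)r$ with probability at most $2e^{-s\sqrt k}$. Since $J+1\le\sqrt k$, the largest error over all levels has expectation $O(r)$.

Select an output by minimum distance as in Appendix C.4. Running this with $\lfloor n/4\rfloor\ge k$ in place of $n$ and using (1) gives $R_n(V,k)\lesssim r$. Since $\beta_1\asymp1$, (5) now shows that $\mathcal S\asymp R_n(V,k)\asymp r$.

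**The sum norm** Use the prior of Appendix D.2 with $m=1$. Let $B_j(i)$ be the level-$j$ block containing $i$, index the basis of $\mathbb R^{d_j}$ by blocks, and define
$$f_i(x):=\Big(4^{j-J}\,e_{B_j(i)}\,\psi_j(\bar nx)/\bar n\Big)_{0\le j\le J}.$$
This property is $V$-Lipschitz, and the coordinates of $f(\lambda/\bar n)$ are $4^{j-J}Q_{j,B}$. The loss is a sum over coordinates, so Lemma 5 gives
$$R_n(V,k)\gtrsim\sum_{j=0}^J4^{j-J}u(m_j)=(J+1)\,r.$$
The Rademacher averages agree, so $\mathcal S\asymp r$ for this norm as well. Theorem 6 and (4) give the matching bound $R_n(V,k)\lesssim\mathcal I\lesssim r\log\log k$. $\square$
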